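# Cluster formation and species recovery in the confined Widom–Rowlinson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Ghosh, Mukherjee and Talukdar proposed the Widom–Rowlinson gas in a confining potential as a physical mechanism for clustered data. They regarded it as intractable and analysed Gaussian mixtures instead. We solve the harmonically confined model in high dimension. Take $n$ standard Gaussian points in $\mathbb R^p$, from two species with proportions $w_1\ge w_2$, and condition unlike points to have squared distance at least $u$. We show that the result is close to a Gaussian mixture with explicit parameters, whose centres separate at $u=p/(w_1w_2)$.

The species can be recovered from the unlabelled positions long before this happens. If the smaller species has $n^{\beta+o(1)}$ points, recovery becomes possible at $u=2p-t_*\sqrt{2p\log n}$, where $t_*=2\sqrt b+\sqrt{2(1-b)}$ and $b=\max\{\beta,2/3\}$. We determine the optimal error above this threshold and the threshold for exact recovery, for both imbalanced and balanced species. One estimator, read off from the Laplacian of the truncation kernel, attains all of these. In part of the range where it is exact, clustering by PCA is no better than guessing.

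## 1. Introduction

### 1.1 Gaussian mixtures and repulsive particles

Much of the theory of high-dimensional clustering concerns Gaussian mixtures [8, 13]. In a mixture the clusters are put in by hand, through their centres, and the observations are independent.

Statistical mechanics offers another source of clusters. In the Widom–Rowlinson model [19], particles of different species must keep a fixed distance from each other, and there is no other interaction. Building on Ghosh and Rigollet [9], Dong, Ghosh, Mukherjee and Talukdar [6] use this model to motivate clustering by a truncation kernel. They predict that in a confining potential the two species form two blobs [6, §1.3.2]. They also note the lack of a closed-form analysis, and prove their results for Gaussian mixtures only.

This leaves three questions. Does repulsion produce a Gaussian mixture? When can the species be recovered from the positions? Is the truncation kernel the right tool for recovering them? We answer all three for the harmonic potential, allowing the ratio of the species sizes to diverge.

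### 1.2 Three phases

Let $u$ be the squared exclusion distance. As $u$ increases, the system passes through three phases.

1. Below $2p-t_*\sqrt{2p\log n}$, no estimator does better than guessing.
2. Between this value and $p/(w_1w_2)$, the species have the same centre to leading order, but the truncation kernel recovers them.
3. Above $p/(w_1w_2)$, there are two Gaussian blobs, with variances $1/w_1$ and $1/w_2$ and squared separation $u-p/(w_1w_2)$.

Imbalance acts in opposite directions on the two transitions. It delays the formation of blobs, and it makes recovery easier.

### 1.3 Earlier work

Ruelle [15] proved that the translation-invariant model has a phase transition. Chayes, Chayes and Kotecký [4] gave its random-cluster representation, of which property (P2) below is the fixed-size version. Sharpness and uniqueness results appear in [5, 14], and a Curie–Weiss variant is solved in [11]. These works concern the infinite-volume limit without confinement. PCA has been used numerically to detect demixing in low dimension [10]. We know of no earlier rigorous result on the confined model in high dimension, or on thresholds for recovering its labels.

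Three ideas below have precedents. The blobs form by the condensation mechanism of the Berlin–Kac spherical model [1]. Lemma C.1 is close in spirit to Eldan's theory of low-complexity Gibbs measures [7]. Comparing a high-dimensional geometric graph with an independent one, one vertex at a time, is an approach used in [12].

## 2. Setup and background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^p$, and $\Phi$ for the standard normal distribution function. Put $L=\log n$ and $\kappa=\sqrt L$. The letters $c,C$ denote positive constants, and $\Lambda$ denotes a fixed power of $L$. All three may change from line to line. "Whp" means with probability tending to one.

### 2.2 The confined Widom–Rowlinson model

Let $n=n_1+n_2$ with $n_1\ge n_2$, and put $w_a=n_a/n$. The label vector $z^*\in\{1,2\}^n$ is uniform subject to $B_a=\{i:z_i^*=a\}$ having size $n_a$. Given $z^*$, the points $X_1,\dots,X_n\in\mathbb R^p$ have density proportional to
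$$
\exp\Big(-\frac12\sum_i|X_i|^2\Big)\prod_{i\in B_1,\,j\in B_2}\mathbf 1\{|X_i-X_j|^2\ge u\}.
$$
An estimator sees $X=(X_1,\dots,X_n)$ and may know $u,n_1,n_2$.

The *near graph* joins $i$ and $j$ when $|X_i-X_j|^2<u$. Write $a'$ for the species other than $a$. The form of the density gives two properties.

* **(P1)** Given the set $Y$ of points of species $a'$, the points of species $a$ are i.i.d. with law $\nu_Y=\gamma(\cdot\mid G_Y)$, where $G_Y=\{x:\operatorname{dist}(x,Y)^2\ge u\}$.
* **(P2)** Given $X$, the vector $z^*$ is uniform over the labellings of sizes $(n_1,n_2)$ that are constant on each component of the near graph.

Except in Theorem 4.1, we let $n\to\infty$ and assume
$$
n^{c_0}\le p\le n,\qquad n_2=n^{\beta+o(1)},\qquad 0<u\le R_0p, \tag{2.1}
$$
for fixed $c_0>0$, $\beta\in(0,1]$ and $R_0<\infty$. Define $t$ and $t_*$ by
$$
u=2p+t\sqrt{2p\log n},\qquad t_*=\max_{\beta\le b\le1}\Big(2\sqrt b+\sqrt{2(1-b)}\Big). \tag{2.2}
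$$
The maximum is attained at $b=\max\{\beta,2/3\}$. Thus $t_*=2$ for $\beta=1$, and $t_*=\sqrt6$ for $\beta\le2/3$.

### 2.3 Metrics for clustering error

We use the average and worst-cluster errors of [6]:
$$
\ell(\hat z)=\min_\pi\frac1n\sum_i\mathbf 1\{\pi(\hat z_i)\ne z_i^*\},\qquad
\ell_\infty(\hat z)=\min_\pi\max_a\frac1{n_a}\sum_{i\in B_a}\mathbf 1\{\pi(\hat z_i)\ne a\}.
$$
Here $\pi$ ranges over the permutations of $\{1,2\}$. An estimator is *exact* if its error is zero.

## 3. Key ingredients and approach

### 3.1 The ideal Laplacian and the mixture parameters

Let $\mathcal L$ be the ideal Laplacian of [6], the Laplacian of the complete bipartite graph between the species. The matrix $\mathcal L/n$ has eigenvalue $w_{a'}$ on mean-zero vectors supported in $B_a$. It has eigenvalue $1$ on the contrast between the species.

If the exclusion constraints are replaced by one Lagrange multiplier $\tau$ for their average, the law becomes Gaussian with precision $I-\tau\mathcal L/n$ in each coordinate. The variances grow until $\tau$ reaches $1$. Any further repulsion is absorbed by the contrast, which separates the centres.

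This heuristic suggests the following definitions. Put $R=\max\{2,u/p\}$ and $R_c=1/(w_1w_2)$. Determine $\tau\in[0,1]$, $\sigma_1,\sigma_2$ and $\Delta$ by
$$
\sigma_a^2=\frac1{1-\tau w_{a'}},\qquad \sigma_1^2+\sigma_2^2=\min\{R,R_c\},\qquad \Delta^2=p\,(R-R_c)_+. \tag{3.1}
$$

### 3.2 The data Laplacian and the estimator

Let $\widehat{\mathcal L}$ be the Laplacian of the truncation matrix $\widehat A_{ij}=\mathbf 1\{|X_i-X_j|^2\ge u\}$. The near graph is the complement of the graph of $\widehat A$. Hence the eigenvectors of $\widehat{\mathcal L}/n$ with eigenvalue $1$ are the mean-zero vectors that are constant on components of the near graph. Our estimator uses only this eigenspace.

> **Algorithm 1.** Given $X$ and $u$, find a largest component of the near graph. Set $\hat z_i=1$ on this component and $\hat z_i=2$ elsewhere.

It runs in time $O(n^2p)$ and does not use the species sizes. From now on $\hat z$ denotes its output.

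## 4. Main results

### 4.1 Cluster formation

Let $\theta_a$ be the mean of the points of species $a$.

**Theorem 4.1 (Repulsion produces a Gaussian mixture).** *There are absolute constants $c,C>0$ such that the following holds. Suppose that $p\le n$ and*
$$
\varepsilon:=R\sqrt{\frac{\log n}p}+\frac{\log n}{n_2}\le c.
$$
*Then, on an enlarged probability space,*
$$
X_i=\theta_a+\sigma_ag_i+e_i\quad(i\in B_a),\qquad \frac1{n_a}\,\mathbb E\sum_{i\in B_a}|e_i|^2\le C\varepsilon\,\sigma_a^2p,
$$
*where the $g_i$ are i.i.d. with law $\gamma$ and independent of $(\theta_1,\theta_2)$. Moreover, with probability at least $1-e^{-p}$,*
$$
\big||\theta_1-\theta_2|^2-\Delta^2\big|\le C\sqrt\varepsilon\,\sigma_2^2p .
$$

**Remark 4.2.** When $\varepsilon\to0$, the terms $e_i$ are negligible next to the Gaussian noise. The two blobs predicted in [6] therefore appear above $R_c$ and not below it. The theorem covers the transition at $R_c$ whenever $n/n_2\ll\sqrt{p/\log n}$.

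### 4.2 Clustering accuracy

In the next two theorems we assume that $t$ has a limit in $[-\infty,\infty]$, also denoted by $t$.

**Theorem 4.3 (Imbalanced species).** *Assume (2.1) and $w_2\to w\in[0,1/2)$. Put*
$$
\zeta=\tfrac12(1-2w)(t+t_*)_+^2 .
$$

1. *If $t<-t_*$, every estimator has $\ell_\infty\ge\frac12-o_P(1)$.*
2. *If $0<\zeta<1$, then $\ell_\infty(\hat z)=n^{-\zeta+o_P(1)}$, and every estimator has $\ell_\infty\ge n^{-\zeta-o_P(1)}$.*
3. *If $\zeta>1$, then $\hat z$ is exact whp.*

**Theorem 4.4 (Balanced species).** *Assume (2.1) and $n_1=n_2$.*

1. *If $t<-2$, every estimator has $\ell\ge\frac12-o_P(1)$.*
2. *If $-2<t<\infty$, put $\alpha=1+t/2$, and let $q\in(0,1)$ solve $q=1-(1+q)^{-\alpha-1}$. Then*
$$
\ell(\hat z)\to\tfrac12(1-q^2)\quad\text{in probability},
$$
*and every estimator has $\ell\ge\frac12(1-q^2)-o_P(1)$. If $t=\infty$, then $\ell(\hat z)\to0$ in probability.*
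3. *Suppose that $t/\log_2n\to\lambda\in(0,\infty]$. If $\lambda>2$, then $\hat z$ is exact whp. If $\lambda<2$, the probability that any given estimator is exact tends to zero.*

**Remark 4.5.** At $u=2p$, the optimal average error for balanced species is $(\sqrt5-1)/4$. At the same $u$, imbalanced species are recovered with vanishing error, and exactly if $w<1/4$.

### 4.3 Comparison with PCA

PCA followed by $2$-means splits the data by a hyperplane, whatever the number of principal components. The next result covers all such rules, even those that choose the hyperplane using the true labels.

**Theorem 4.6 (Linear rules fail).** *Assume (2.1), $n_2/p\to\infty$, and $t\le(\log n)^A$ for a fixed $A$. Then whp every partition of the data by a hyperplane has $\ell_\infty\ge\frac12-o(1)$.*

**Remark 4.7.** For example, let $t=(\log n)^2$ and $n_2\gg p$ in the setting of Theorem 4.3 or 4.4. Then Algorithm 1 is exact, while PCA does no better than guessing. We do not prove that linear rules keep failing all the way up to $R_c$, and we do not treat the cases of equality in the thresholds.

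## 5. Proof overview

### 5.1 The mixture

The averaged constraint gives a pointwise upper bound on the unnormalised density. A slightly inflated Gaussian mixture gives a matching lower bound on the partition function. A transport inequality then yields Theorem 4.1 (Appendix B). This estimate is too coarse to decide which pairs are adjacent in the near graph.

### 5.2 One species given the other

The set $G_Y$ is not convex. Nevertheless, for every $Y$, the law $\nu_Y$ is at most $C\sqrt p$ times a strongly log-concave measure. As a result, inner products within a species match those of independent Gaussian vectors up to a common shift and an error $p^{1/4+o(1)}$. This is far below their fluctuation $\sqrt p$ (Appendix C).

### 5.3 The radii

Near $u=2p$, the directions can be integrated out. Each radius then follows a one-dimensional log-concave law, in a field generated by the radii of the other species. The total forces on the two species are equal. This identity and a count of the points of unusually small norm locate both species and produce the constant $t_*$ (Appendix D).

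### 5.4 The near graph

For imbalanced species, the minority is pushed further out. Its points become isolated, while the majority connects. For balanced species, both lie in the same thin shell, and each carries an inhomogeneous random graph with Gamma weights. Property (P2) turns these descriptions into lower bounds for all estimators (Appendix E).

## References

1. T. Berlin and M. Kac, The spherical model of a ferromagnet, *Phys. Rev.* 86 (1952).
2. B. Bollobás, S. Janson and O. Riordan, The phase transition in inhomogeneous random graphs, *Random Structures Algorithms* 31 (2007).
3. L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.* 214 (2000).
4. J. Chayes, L. Chayes and R. Kotecký, The analysis of the Widom–Rowlinson model by stochastic geometric methods, *Comm. Math. Phys.* 172 (1995).
5. D. Dereudre and P. Houdebert, Sharp phase transition for the continuum Widom–Rowlinson model, arXiv:1807.04988.
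6. X. Dong, S. Ghosh, S. S. Mukherjee and H. Talukdar, Kernelised covariance matrices, dimension reduction and imbalanced spectral clustering, arXiv:2610.33177.
7. R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, *Geom. Funct. Anal.* 28 (2018).
8. B. Even, C. Giraud and N. Verzelen, Computation-information gap in high-dimensional clustering, arXiv:2402.18378.
9. S. Ghosh and P. Rigollet, Gaussian determinantal processes: a new model for directionality in data, *PNAS* 117 (2020).
10. R. Jadrich et al., Unsupervised machine learning for detection of phase transitions in off-lattice systems II, arXiv:1808.00083.
11. Y. Kozitsky and M. Kozlovskii, A Curie–Weiss theory of the continuum Widom–Rowlinson model, arXiv:1801.08877.
12. S. Liu, S. Mohanty, T. Schramm and E. Yang, Testing thresholds for high-dimensional sparse random geometric graphs, *STOC* (2022).
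13. M. Löffler, A. Zhang and H. Zhou, Optimality of spectral clustering in the Gaussian mixture model, *Ann. Statist.* 49 (2021).
14. M. Michelen and W. Perkins, Potential-weighted connective constants and uniqueness of Gibbs measures, arXiv:2109.01094.
15. D. Ruelle, Existence of a phase transition in a continuous classical system, *Phys. Rev. Lett.* 27 (1971).
16. D. Slepian, The one-sided barrier problem for Gaussian noise, *Bell System Tech. J.* 41 (1962).
17. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965).
18. M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).
19. B. Widom and J. Rowlinson, New model for the study of liquid–vapor phase transitions, *J. Chem. Phys.* 52 (1970).

## Appendix A. Preliminaries

Call a probability measure *$\sigma$-log-concave* if it has density $e^{-V}$ with $V(x)-|x|^2/(2\sigma^2)$ convex. Write $E^s$ for the closed $s$-neighbourhood of a set $E$. We use five known results.

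* **(F1)** [3] A $\sigma$-log-concave measure $\mu$ is the image of $\gamma$ under a Lipschitz gradient map $T$ with $0\preceq\nabla T\preceq\sigma I$. Consequently $\mu(E^s)\ge\Phi(\Phi^{-1}(\mu(E))+s/\sigma)$, and $1$-Lipschitz functions have tails at most $2e^{-s^2/(2\sigma^2)}$ about their means.
* **(F2)** [18] The squared $2$-Wasserstein distance to a standard Gaussian measure is at most twice the relative entropy.
* **(F3)** [17] If $\mu(E)\le\mu'(E^s)+\eta$ for all closed $E$, then $\mu$ and $\mu'$ can be coupled within distance $s$ with probability at least $1-\eta$.
* **(F4)** [16] For a centred Gaussian vector with fixed variances, $\mathbb P(Z_j\le T_j\ \forall j)$ is nondecreasing in the covariances.
* **(F5)** [2, Theorems 3.1, 3.9 and 9.1] Let $V_1,\dots,V_N$ be i.i.d. $\mathrm{Gamma}(\alpha,1)$, and join $i,j$ independently with probability $\min\{1,V_iV_j/(\alpha N)\}$. The following limits hold in probability, also after changing any $o_P(N)$ edges. The fraction of isolated vertices tends to $2^{-\alpha}$. The fraction in the largest component tends to $q^2$. The fraction in components of size at most $K$ has a limit, which increases to $1-q^2$ as $K\to\infty$.

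In (F5), the survival equation of [2] reads $q=\alpha^{-1}\mathbb E\,V(1-e^{-qV})=1-(1+q)^{-\alpha-1}$. The survival probability is $1-(1+q)^{-\alpha}=q^2$.

Put $\psi(s)=-\log\Phi(s/\sqrt2)$. This function is positive, decreasing and convex, and
$$
-\frac{\psi'(s)}{\psi(s)}\le C(1+s_+);\qquad -\frac{\psi'(s)}{\psi(s)}\sim\frac s2,\quad \log\psi(s)\sim-\frac{s^2}4\quad(s\to\infty). \tag{A.1}
$$

**Lemma A.1 (Nearly orthogonal constraints).** *Assume (2.1) and fix $c_1>0$. Let $e_1,\dots,e_N$ be unit vectors with $|\langle e_j,e_l\rangle|\le n^{-c_1}$ for $j\ne l$. Let $|s_j|\le\Lambda$ and $T_j=s_j/\sqrt2+O(n^{-c_1})$. If $g$ has law $\gamma$, or is uniform on the sphere of radius $\sqrt p$, then*
$$
\mathbb P(\langle g,e_j\rangle\le T_j\ \forall j)=\exp\Big(-(1+O(n^{-c}))\sum_j\psi(s_j)\Big)+O(e^{-n^c}).
$$

*Proof.* By (A.1), a polynomially small change in each $s_j$ multiplies the sum by $1+O(n^{-c})$.

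Let $g$ be Gaussian, $Z_j=\langle g,e_j\rangle$ and $\eta=n^{-c_1}$. Let $Z',Z_j'$ be further independent standard normal variables. The variables $Z_j+\sqrt\eta Z'$ have nonnegative covariances. The variables $\sqrt{1-\eta}Z_j'+\sqrt\eta Z'$ have covariances at least those of the $Z_j$. By (F4), up to an additive error $\mathbb P(|Z'|>\eta^{-1/4})$, the probability lies between
$$
\prod_j\Phi\Big(\frac{T_j-\eta^{1/4}}{\sqrt{1+\eta}}\Big)\quad\text{and}\quad\prod_j\Phi\Big(\frac{T_j+\eta^{1/4}}{\sqrt{1-\eta}}\Big).
$$
This proves the Gaussian case. The spherical case follows because $|g|/\sqrt p=1+O(p^{-1/4})$ outside an event of probability $e^{-c\sqrt p}$. ∎

## Appendix B. Proof of the result on cluster formation

*Proof of Theorem 4.1.* Condition on $z^*$. Let $H$ be the exclusion event, and let $Z=\gamma^{\otimes n}(H)$. Put
$$
\tilde n=nw_1w_2,\qquad \mathcal E=n_2\big(\tau R\sqrt{pL}+L\big)+pL .
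$$
Then $\mathcal E\le C\varepsilon n_2p$, $\tilde n\ge n_2/2$ and $R\le n$. If $\tau<1/2$, then $R\le4$.

*Lower bound on $Z$.* Consider the Gaussian mixture with variances $\sigma_a^2$ and centres $w_2\Delta e$ and $-w_1\Delta e$, where $|e|=1$. By (3.1), its relative entropy with respect to $\gamma^{\otimes n}$ is
$$
I=\frac p2\sum_an_a(\sigma_a^2-1-\log\sigma_a^2)+\frac{\tilde n\Delta^2}2=\frac{\tau\tilde nu}2-p\sum_an_a\log\sigma_a .
$$
Increase $\sigma_2^2$ by $\eta=CR\sqrt{L/p}$. Each squared distance across species then has mean $(R+\eta)p$. By Gaussian and $\chi^2$ tail bounds, $H$ has probability at least $1-n^{-10}$. The relative entropy increases by
$$
\frac{n_2p}2\Big(\eta-\log\big(1+\eta/\sigma_2^2\big)\Big)\le\frac{n_2p}2\min\{\eta,\tau\eta+\eta^2\}\le C\mathcal E .
$$
The last step uses the first entry of the minimum if $\tau\ge1/2$, and the second otherwise. The relative entropy of any law $P'$ is at least $P'(H)\log(1/Z)-\log2$. Hence $-\log Z\le I+C\mathcal E$.

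*Upper bound on the density.* Let $v=\theta_1-\theta_2$, let $\bar X$ be the overall mean, and put $S_a=\sum_{i\in B_a}|X_i-\theta_a|^2$. The average squared distance across species is
$$
M=S_1/n_1+S_2/n_2+|v|^2,
$$
and $M\ge u$ on $H$. With $D=(1-\tau)|v|^2+\tau(M-u)$, we have the identity
$$
\sum_i|X_i|^2=\frac{S_1}{\sigma_1^2}+\frac{S_2}{\sigma_2^2}+n|\bar X|^2+\tilde nD+\tau\tilde nu .
$$
The two centred species, $\sqrt n\bar X$ and $\sqrt{\tilde n}\,v$ are orthogonal components of $X$. Let $Q$ make them independent centred Gaussians with variances $\sigma_1^2$, $\sigma_2^2$, $1$ and $4nR$, respectively.

On $H$ we have $\tilde n|v|^2/(4nR)\le p+\tilde nD/2$. This is immediate if $\tau<1/2$, and follows from $|v|^2\le u+(M-u)$ otherwise. Dividing the densities gives
$$
\frac{d\mathbb P}{dQ}\le\frac{e^{-I}}Z(4nR)^{p/2}e^{p/2-\tilde nD/4}\,\mathbf 1_H\le e^{C\mathcal E-\tilde nD/4}\,\mathbf 1_H . \tag{B.1}
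$$

*Consequences.* By (B.1), the relative entropy of $\mathbb P$ with respect to $Q$ is at most $C\mathcal E$. Apply the chain rule and (F2) to the vectors $(X_i-\theta_a)/\sigma_a$, conditionally on the centres. This couples them with standard Gaussian vectors that are centred within each species and independent of the centres. Adding independent Gaussian species means produces i.i.d. vectors $g_i$, at an additional expected squared cost $2p$. Thus
$$
\mathbb E\sum_a\sum_{i\in B_a}|e_i|^2/\sigma_a^2\le C\mathcal E,
$$
which gives the first claim.

Next, (B.1) and $\chi^2$ tail bounds under $Q$ give, with probability at least $1-e^{-p}$,
$$
D\le\frac{C\mathcal E}{\tilde n},\qquad\Big|\frac{S_a}{n_a}-\sigma_a^2p\Big|\le C\sigma_a^2\Big(\sqrt{\frac{p\mathcal E}{n_a}}+\frac{\mathcal E}{n_a}\Big). \tag{B.2}
$$
If $\tau<1/2$, then $\Delta=0$ and $|v|^2\le2D$. Otherwise $0\le M-u\le2D$, and
$$
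|v|^2-\Delta^2=(M-u)-\sum_a(S_a/n_a-\sigma_a^2p).
$$
In both cases (B.2) gives the second claim. ∎

## Appendix C. One species given the other

From now on (2.1) holds and $n$ is large. Constants may depend on the fixed parameters.

### C.1 A Gaussian outside a union of balls

**Lemma C.1.** *For every set $Y$ of at most $n$ points, there are $\sigma\in[1,C]$ and a $\sigma$-log-concave measure $\mu$, with mean $m$, such that*
$$
\nu_Y\le C\sqrt p\,\mu,\qquad 0\le\sigma^2p-\mathbb E_\mu|x-m|^2\le C\kappa\sqrt p .
$$

*Proof.* If $\gamma(G_Y)\ge1/2$, take $\mu=\gamma$. Otherwise let $d(x)=\operatorname{dist}(x,Y)$, and for $0\le b<1$ put
$$
d\mu_b=Z_b^{-1}e^{b(d^2-u)/2}\,d\gamma,\qquad\sigma^2=(1-b)^{-1}.
$$
The function $d(x)^2-|x|^2=\min_{y\in Y}(|y|^2-2\langle x,y\rangle)$ is concave, so $\mu_b$ is $\sigma$-log-concave. This function is also at least $-\max_{y\ne0}\langle x,y/|y|\rangle^2$. Rescaling and applying Jensen's inequality gives
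$$
Z_b\ge\sigma^p\exp(-u/2-C\sigma^2L).
$$
For $\sigma^2=e^{R_0+1}$, it follows that $\mu_b(d^2<u)\le1/Z_b\le1/2$. By continuity, some $b$ with $\sigma^2\le e^{R_0+1}$ has $\mu_b(d^2<u)=1/2$. Take $\mu=\mu_b$ for this $b$.

By (F1), the shell $\{\sqrt u\le d\le\sqrt u+p^{-1/2}\}$ has $\mu$-measure at least $c/\sqrt p$. On this shell $d^2-u\le C$. Since $\nu_Y$ is proportional to $e^{-b(d^2-u)/2}\mathbf 1\{d^2\ge u\}\mu$, the first claim follows.

Let $y(x)$ be a nearest point of $Y$. The negative log-density of $\mu$ has gradient $(1-b)x+by(x)$ almost everywhere. Integration by parts gives
$$
p=\sigma^{-2}\,\mathbb E_\mu|x-m|^2+b\,\mathbb E_\mu\langle x-m,y(x)-m\rangle .
$$
The last inner product is at most
$$
\big(d(x)+|x-m|\big)\max_{y\in Y\setminus\{m\}}\Big|\Big\langle x-m,\frac{y-m}{|y-m|}\Big\rangle\Big| .
$$
By (F1), the first factor has $L^2(\mu)$ norm $O(\sqrt p)$, since $d$ has median $\sqrt u$. The second has norm $O(\kappa)$. Cauchy–Schwarz gives the upper bound in the second claim. The lower bound follows from (F1) and the Gaussian Poincaré inequality. ∎

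**Lemma C.2.** *Let $X_1,\dots,X_N$ be i.i.d. with law $\nu_Y$, where $N\le n$, and put $\xi_i=X_i-m$. There are i.i.d. vectors $g_i$ with law $\gamma$, independent of the rounded norms $(\lfloor n|X_i|\rfloor)_i$, such that whp, uniformly in $Y$, for all $i\ne j$,*
$$
|\xi_i|^2=\sigma^2p+O(\kappa\sqrt p),\qquad\langle m,\xi_i\rangle=O(\kappa|m|),\qquad\langle\xi_i,\xi_j\rangle=\sigma^2\langle g_i,g_j\rangle+O(p^{1/4}L). \tag{C.1}
$$
*In particular, whp,*
$$
|X_i-X_j|^2=2\sigma^2p+O(\kappa\sqrt p),\qquad|X_i|^2\ge\sigma^2p-C\kappa\sqrt p . \tag{C.2}
$$

*Proof.* The first two estimates follow from Lemma C.1 and (F1).

Write a sample from $\mu$ as $m+T(g)$, with $T$ as in (F1) and $\mathbb ET=0$. The Gaussian Poincaré inequality gives
$$
\mathbb E|T|^2\le\mathbb E\operatorname{tr}\big[(\nabla T)^2\big]\le\sigma\,\mathbb E\operatorname{tr}\nabla T=\sigma\,\mathbb E\langle g,T\rangle .
$$
Hence $\mathbb E|T-\sigma g|^2\le\sigma^2p-\mathbb E|T|^2\le C\kappa\sqrt p$. The map $g\mapsto T(g)-\sigma g$ is $\sigma$-Lipschitz. Its norm is therefore at most $s=C(pL)^{1/4}$ outside an event of probability $n^{-100}$.

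Partition space according to the value of $\lfloor n|x|\rfloor$. By concentration of $|x|$, the cells of $\nu_Y$-mass below $n^{-20}$ have total mass $O(n^{-10})$. Let $\nu'$ be $\nu_Y$ conditioned on any other cell, so that $\nu'\le n^{21}\mu$.

If $\nu'(E)\ge n^{-10}$, then $\mathcal N(m,\sigma^2I)$ gives mass at least $n^{-32}$ to $E^s$. By isoperimetry, it gives mass at least $1-n^{-10}$ to $E^{s+C\kappa}$. So (F3) couples $\nu'$ with $\mathcal N(m,\sigma^2I)$ within distance $2s$, except with probability $n^{-10}$.

Use this coupling in each such cell, and the independent coupling in the remaining cells, independently for each $i$. Then $\xi_i=\sigma g_i+f_i$, where $g_i$ is independent of the cell and $|f_i|\le2s$ for all $i$ whp. Finally,
$$
\langle\xi_i,\xi_j\rangle-\sigma^2\langle g_i,g_j\rangle=\langle f_i,\xi_j\rangle+\sigma\langle g_i,f_j\rangle .
$$
In each term the two vectors are independent. Concentration of linear functions bounds both terms by $O(s\kappa)$, simultaneously for all pairs. ∎

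We also record a simple bound. If $|y|^2\ge s$ for all $y\in Y$, then
$$
\gamma(G_Y)\ge\tfrac12\,\gamma\big(|x|^2\ge u-s+C\kappa\sqrt p\big). \tag{C.3}
$$
Indeed, with probability at least $1/2$, a uniform direction has cosine at most $2\kappa/\sqrt p$ with every $y\in Y$. In that case $|x-y|^2\ge(1-2\kappa/\sqrt p)(|x|^2+|y|^2)$.

### C.2 Radial coordinates and the near graph

For $t\ge-5$, define
$$
r(x)=\sqrt{2p}\Big(\frac{|x|^2}u-\frac12\Big),\qquad r_i=r(X_i),\qquad W_J(s)=\sum_{j\in J}\psi(s+r_j),
$$
and write $W_a=W_{B_a}$. Then
$$
|x-y|^2<u\iff\langle x,y\rangle>\frac u{2\sqrt p}\cdot\frac{r(x)+r(y)}{\sqrt2}. \tag{C.4}
$$
Call a species *regular* if all its $|r_i|$ are at most $\Lambda$, and all cosines between its points are $O(\Lambda/\sqrt p)$. If species $a'$ is regular and $|s|\le\Lambda$, Lemma A.1 shows that the fraction of the sphere $\{r(x)=s\}$ available to species $a$ is
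$$
\exp\big(-(1+O(n^{-c}))W_{a'}(s)\big)+O(e^{-n^c}). \tag{C.5}
$$

Apply Lemma C.2 to species $a$. Let $\Gamma^\pm$ be the graph on $B_a$ that joins $i,j$ when
$$
\frac{\langle g_i,g_j\rangle}{\sqrt p}>\frac{r_i+r_j}{\sqrt2}\mp p^{-1/5}.
$$
Suppose that species $a$ is regular and $|m|^2\le\Lambda\sqrt p$. Then (C.1) gives $\sigma^2p=u/2+O(\Lambda\sqrt p)$ and
$$
\langle X_i,X_j\rangle=|m|^2+\sigma^2\langle g_i,g_j\rangle+O(\Lambda p^{1/4}).
$$
By (C.4), whp the near graph on $B_a$ **contains $\Gamma^-$**. If also $|m|\le\Lambda$, it **is contained in $\Gamma^+$**.

We always study $\Gamma^\pm$ conditionally on the other species and on the rounded norms, so that the $g_i$ are i.i.d. Gaussian. In doing so we compute the $r_i$ from the rounded norms. This changes each $r_i$ by $O(1/n)$ and each $W_J$ by a factor $1+O(n^{-c})$, which affects no estimate below.

Whp the $g_i$ have norms $(1+O(n^{-c}))\sqrt p$ and pairwise cosines $O(n^{-c})$. Condition on vectors $(g_j)_{j\in J}$ with these properties. By Lemma A.1, the vertices $i\notin J$ independently have no $\Gamma^\pm$-neighbour in $J$ with probability
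$$
\exp\big(-(1+O(n^{-c}))W_J(r_i)\big)+O(e^{-n^c}). \tag{C.6}
$$
In particular, a vertex with $W_a(r_i)=o(1)$ is isolated in $\Gamma^+$ with probability $1-o(1)$.

**Lemma C.3 (Connectivity).** *Suppose that $|r_i|\le\Lambda$ on $B_a$, and that $U=\{i\in B_a:r_i\le s\}$ contains at least half of $B_a$. If $W_a(s)\to\infty$, then whp one component of $\Gamma^-$ contains all but $o(n_a)$ vertices of $U$. If $W_a(s)/L\to\infty$, then whp it contains all of $U$.*

*Proof.* Since $\psi$ is decreasing, $W_U(s)\ge W_a(s)/2$. In any partition of $U$ into two parts, one part $J$ therefore has $W_J(s)\ge W_a(s)/4$. Put $\omega=\min\{W_a(s),L^2\}$. By (C.6), the probability that $(g_j)_{j\in J}$ has the properties above and no edge crosses the partition is at most $e^{-\omega|U\setminus J|/5}$.

For fixed $\delta>0$, the sum over partitions with $|U\setminus J|\ge\delta n_a$ is at most $2^{n_a}e^{-\omega\delta n_a/5}\to0$. So $U$ cannot be split into two unconnected parts of size at least $\delta n_a$, which proves the first claim. If $\omega/L\to\infty$, the sum over all partitions is at most $\sum_{k\ge1}(ne^{-\omega/5})^k\to0$. ∎

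## Appendix D. The radii near $u=2p$

In this appendix $-5\le t\le L^A$, with $A$ fixed. Put $h=t\kappa/2$, and define probability densities on $\mathbb R$ by
$$
\pi_a(s)\propto\exp\Big(-\frac{(s+h)^2}2-W_{a'}(s)\Big).
$$

**Lemma D.1.** *Whp both species are regular and have $|m|\le\Lambda$, and the normalising constant of $\pi_a$ lies in $[e^{-\Lambda},\sqrt{2\pi}]$. Moreover, whp, the conditional law of $r_i$, $i\in B_a$, given species $a'$, assigns to every Borel set $E$ the mass*
$$
(1+O(n^{-c}))\,\pi_a(E)+O(n^{-10}).
$$

*Proof.* By (C.2), whp all squared norms are at least $p-C\kappa\sqrt p$. Then (C.3) gives $\gamma(G_Y)\ge e^{-\Lambda}$, so $\nu_Y\le e^\Lambda\gamma$ for both species. Gaussian tail bounds now give regularity. They also give $\langle X_i,m\rangle\le\Lambda|m|$, which with (C.1) implies $|m|\le\Lambda$.

By regularity, $W_{a'}\le1$ beyond some point of size $\Lambda$. This gives the lower bound on the normalising constant.

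For $|s|\le\Lambda$, Stirling's formula shows that the density of $r(x)$ under $\gamma$ is $(1+O(n^{-c}))(2\pi)^{-1/2}e^{-(s+h)^2/2}$. Multiply by (C.5). Where $W_{a'}\le n^{c/2}$, the result agrees with the unnormalised $\pi_a$, up to a constant and a polynomially small relative error. The region where $W_{a'}>n^{c/2}$ is negligible for both laws, because both normalising constants are at least $e^{-\Lambda}$. So is the region where $|s|$ exceeds a sufficiently high power of $L$. ∎

Let $\bar r_a$ be the mode of $\pi_a$, and put
$$
F_a=\bar r_a+h=-W_{a'}'(\bar r_a)>0,\qquad S=\bar r_1+\bar r_2=F_1+F_2-t\kappa .
$$
Thus $F_a$ is both the outward displacement of species $a$ and the force acting on it.

**Lemma D.2.** *Whp the following hold for both species.*

1. *All $i\in B_a$ have $|r_i-\bar r_a|\le2\kappa$, and all but $o(n_a)$ have $|r_i-\bar r_a|\le\sqrt\kappa$. At least half have $r_i\le\bar r_a+2$. For every $x\ge0$, at most $n^{1-x^2/2+o(1)}$ have $r_i\le\bar r_a-x\kappa$.*
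2. *All $i\in B_a$ have $W_{a'}(r_i)\le\Lambda$ and $r_i+\bar r_{a'}\ge(2\sqrt\beta-o(1))\kappa$.*
3. *$w_1\mathbb E_{\pi_1}(s+h)=w_2\mathbb E_{\pi_2}(s+h)+O(n^{-c})$. In particular, $w_1F_1=w_2F_2+O(1)$.*

*Proof.* Since $W_{a'}$ is convex, $\pi_a$ is stochastically dominated on each side of its mode by a half-normal law. Part 1 follows from Lemma D.1 and (P1). For its last assertion, use Markov's inequality on a grid of values of $x$ with spacing $1/\kappa$.

The bound on the normalising constant gives $\pi_a(W_{a'}>\Lambda)\le n^{-10}$ for a suitable $\Lambda$. Hence
$$
\tfrac12n_2\,\psi(r_i+\bar r_{a'}+2)\le W_{a'}(r_i)\le\Lambda,
$$
and (A.1) gives part 2.

Integration by parts gives $\mathbb E_{\pi_a}(s+h)=-\mathbb E_{\pi_a}W_{a'}'$. By (A.1) and the bound on the normalising constant, truncating $|W_{a'}'|$ at a suitable $\Lambda$ changes this mean by $O(n^{-10})$, and whp affects no sample point. By Lemma D.1 and Hoeffding's inequality, the mean therefore equals
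$$
-\frac1{n_a}\sum_{i\in B_a}W_{a'}'(r_i)+O(n^{-c}).
$$
For both species the sum is $\sum_{i\in B_1,j\in B_2}\psi'(r_i+r_j)$. This proves part 3, since the mean and mode of $\pi_a$ differ by at most $1$. ∎

**Proposition D.3.** *Whp, $S=(\max\{t_*,-t\}+o(1))\kappa$ and*
$$
F_a=w_{a'}(t+t_*)_+\,\kappa+o(\kappa). \tag{D.1}
$$
*For any fixed $K$,*
$$
c\kappa\le-\frac{W_a'(s)}{W_a(s)}\le C\kappa\qquad\text{for }-\sqrt\beta\,\kappa\le s-\bar r_{a'}\le K\kappa . \tag{D.2}
$$
*If $t\le-t_*-\delta$ for a fixed $\delta>0$, then $W_a(r_i)\le n^{-c}$ for all but $o(n_a)$ indices $i\in B_a$.*

*Proof. Upper bound on $S$.* Suppose that $S\ge(t_*+\delta)\kappa$. Group the terms of $W_a$ by the integer part of $(\bar r_a-r_i)_+$. Lemma D.2 gives
$$
W_a(\bar r_{a'}-2\sqrt\kappa)\le\max\, n^{1-x^2/2-y^2/4+o(1)},
$$
where the maximum is over $x\ge0$ and $y\ge2\sqrt\beta-o(1)$ with $x+y=S/\kappa$. By (2.2),
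$$
t_*=\max\{x+y:\ x^2/2+y^2/4\le1,\ y\ge2\sqrt\beta\}.
$$
So the bound is at most $n^{-c}$. By (A.1), both $F_a$ are then $o(1)$. Thus both modes equal $-h+o(1)$, and $S=-t\kappa+o(1)$.

This proves the upper bound on $S$. Since $S>-t\kappa$ always, it also proves the last assertion of the proposition.

We now know that $S=O(\kappa)$. So (A.1) and Lemma D.2 give (D.2). The upper bound in (D.2) holds for all smaller $s$ as well.

*Lower bound on $S$.* By Lemma D.2,
$$
\tfrac12n_1\psi(S+4)\le W_1(\bar r_2+2)\le\Lambda .
$$
Thus $S\ge(2-o(1))\kappa$, which settles the case $\beta=1$.

Let $\beta<1$. We have
$$
\sum_{i\in B_1}W_2(r_i)=\sum_{j\in B_2}W_1(r_j)\le n^{\beta+o(1)}. \tag{D.3}
$$
Hence $W_2(\bar r_1+2)\le n^{\beta-1+o(1)}$. By (D.2), both $W_2(\bar r_1)$ and $F_1$ are $o(1)$.

Fix $b\in(\beta,1)$ and put $x=\sqrt{2(1-b)}$. Let $s_0$ be the larger of $\bar r_1-x\kappa$ and the root of $W_2=1$. The interval $[s_0,s_0+1]$ is determined by species 2. On it, $W_2\le1$ and $|s+h|\le x\kappa+2$. It therefore contains at least $n^{b-o(1)}$ of the radii of species 1, whp.

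If $s_0$ were the root, each of these radii would have $W_2(r_i)\ge e^{-C\kappa}$, contradicting (D.3). So $s_0=\bar r_1-x\kappa$, and
$$
n^{b-o(1)}\psi(S-x\kappa+3)\le W_1(\bar r_2+2)\le\Lambda .
$$
This gives $S/\kappa\ge x+2\sqrt b-o(1)$. Optimising over $b$ proves the lower bound.

Finally, (D.1) follows from $F_1+F_2=S+t\kappa$ and Lemma D.2(3). ∎

## Appendix E. Proofs of the results on clustering accuracy

We use the following consequence of (P2). Given $X$ and the labels of the non-isolated points, the labels of the isolated points are arranged uniformly. Suppose that the number of isolated points of each species tends to infinity. By the hypergeometric variance bound, any estimator then splits these two sets in the same proportions, up to $o_P(1)$. Under either permutation of the labels,
$$
\text{the error rates on the isolated points of the two species sum to }1-o_P(1). \tag{E.1}
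$$

### E.1 Below the threshold

If $t<-5$, two independent Gaussian points are adjacent with probability at most $n^{-25/8}$. The model is then within $o(1)$ of $\gamma^{\otimes n}$ in total variation, and the near graph is empty whp.

If $-5\le t\le-t_*-\delta$, Proposition D.3 and (C.6) show that all but $o_P(n_a)$ points of each species are isolated. In both cases (E.1) proves part 1 of Theorems 4.3 and 4.4.

### E.2 Imbalanced species

*Proof of Theorem 4.3, parts 2 and 3.* First let $-t_*<t<\infty$. By (D.1) and (D.2),
$$
W_1(\bar r_2)\asymp1,\qquad W_2(\bar r_1)=O(1),\qquad\bar r_2-\bar r_1=\big((1-2w)(t+t_*)+o(1)\big)\kappa .
$$
For $x\ge0$,
$$
\frac{\pi_1(\bar r_1+x)}{\pi_1(\bar r_1)}=\exp\big(-F_1x-x^2/2+O(1)\big).
$$
At $x=\bar r_2-\bar r_1$, we have $F_1x+x^2/2=(F_2^2-F_1^2)/2=(\zeta+o(1))L$.

Fix a small $\delta>0$. Whp at most $n^{1-\zeta+O(\delta)}$ points of species 1 have $r_i>\bar r_2-\delta\kappa$, and there are none if $\zeta>1$. By (D.2), $W_1(\bar r_2-\delta\kappa)\ge n^c$. Lemma C.3 puts all the other points of species 1 in one component. This component is the largest, because $w<1/2$. Letting $\delta\to0$ proves the upper bounds.

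If $\zeta<1$, whp at least $n^{1-\zeta-O(\delta)}$ points of species 1 have $r_i\ge\bar r_2+\delta\kappa$. They satisfy $W_1(r_i)\le n^{-c}$, so a fraction $1-o_P(1)$ of them are isolated. Almost all points of species 2 have $r_j\ge\bar r_1+c\kappa$, and hence $W_2(r_j)\le n^{-c}$. So almost all of these are isolated too. Now (E.1) gives the lower bound.

Finally, let $t\to\infty$. Since $R$ is bounded, (3.1) gives $\tau p\asymp t\kappa\sqrt p$ and
$$
u-2\sigma_1^2p\ge(\sigma_2^2-\sigma_1^2)p\ge\tau(w_1-w_2)p\ge ct\kappa\sqrt p .
$$
Also $\mathcal E/n_1=O(tL)$. By (B.2), the average squared distance within species 1, which is $2S_1/(n_1-1)$, equals $2\sigma_1^2p+o(t\kappa\sqrt p)$. By (C.2), all these squared distances are within $O(\kappa\sqrt p)$ of their average. Species 1 is therefore a clique whp, and $\hat z$ is exact. ∎

### E.3 Balanced species: the Gamma law

In Sections E.3–E.5, let $N=n_1=n_2$, $\alpha=1+t/2\ge c$ and $t\le L^3$. Proposition D.3 gives $S=(2+o(1))\kappa$, $F_a=(\alpha+o(1))\kappa$ and $W_{a'}(\bar r_a)\asymp\alpha$.

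Combining (D.2) with $W_{a'}(r_i)\le\Lambda$ shows that $r_i\ge\bar r_a-o(1)$ for every $i\in B_a$. Consider $W_{a'}(s)$ for $s=\bar r_a+O(1)$. The terms with $r_j\ge\bar r_{a'}+\delta\kappa$ contribute at most $n^{-c}$ to it and to its derivative. By (A.1), every other term has logarithmic derivative $-(1+O(\delta))\kappa$. Since $\delta$ is arbitrary and $F_a=-W_{a'}'(\bar r_a)$, we obtain
$$
W_{a'}(\bar r_a+y/\kappa)=(1+o(1))\,\alpha e^{-y}, \tag{E.2}
$$
locally uniformly in $y$.

Under $\pi_a$, the variable $y=\kappa(s-\bar r_a)$ therefore has a log-concave density $f_a$ with
$$
\log\frac{f_a(y)}{f_a(0)}=-\alpha\big(y+e^{-y}-1+o(1)\big), \tag{E.3}
$$
locally uniformly. If $\alpha$ has a finite limit, $\alpha e^{-y}$ converges in law to $\mathrm{Gamma}(\alpha,1)$. If $\alpha\to\infty$, then $y\to0$.

In either case, log-concavity gives uniform exponential tails, so the means of $y$ under $\pi_1$ and $\pi_2$ have the same limit. Lemma D.2(3) now yields $\bar r_1-\bar r_2=o(1/\kappa)$. Hence (E.2) holds within each species too:
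$$
W_a(\bar r_a+y/\kappa)=(1+o(1))\,\alpha e^{-y}. \tag{E.4}
$$
Write $y_i=\kappa(r_i-\bar r_a)$ for $i\in B_a$.

### E.4 Balanced species: the optimal error

*Proof of Theorem 4.4(2) for $t\le L^3$.* If $\alpha\to\infty$, apply Lemma C.3 with $s=\bar r_a+1/\kappa$.

Now let $\alpha$ have a finite limit. For bounded $y,y'$, (A.1) gives
$$
\psi\big(2\bar r_a+(y+y')/\kappa\big)\big/\psi(2\bar r_a)\to e^{-y-y'}.
$$
For all $y,y'$, this ratio is at most $e^{C(y_-+y'_-)}$. By (D.2), $f_a(y)\le C\exp(C|y|-ce^{c|y|})$ for $-\kappa\le y\le0$. Whp no $y_i$ is below $-\kappa$. So the ratios are uniformly integrable.

The limit law has $\mathbb Ee^{-y}=1$, so (E.4) gives $N\psi(2\bar r_a)\to\alpha$. Put $p_{ij}=1-e^{-\psi(r_i+r_j)}$. Quantile coupling provides i.i.d. Gamma variables $V_i$, independent of the $g_i$, with
$$
\sum_{i<j}\Big|p_{ij}-\frac{V_iV_j}{\alpha N}\Big|=o_P(N). \tag{E.5}
$$

We compare $\Gamma^-$ with the graph whose edges are independent with probabilities $p_{ij}$. Reveal $g_1,g_2,\dots$ in order. Consider a vertex $i$ with $|y_i|\le K$, and a set $J$ of at most $K$ earlier vertices. Apply Lemma A.1 with the signs of $e_j$ and $T_j$ reversed for $j\in J$. It shows that the earlier neighbours of $i$ are exactly $J$ with $1+o(1)$ times the probability in the independent graph. The additive error is negligible, because that probability is at least $e^{-\Lambda}$.

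Let $K\to\infty$ slowly and use a maximal coupling at each step. The two sets of earlier neighbours then agree for all but $o_P(N)$ vertices. Degrees in the independent graph are uniformly integrable, so the agreeing steps account for all but $o_P(N)$ of its edges. By (C.6), the expected edge counts of $\Gamma^-$, $\Gamma^+$ and the independent graph agree up to $o(N)$. With (E.5), this shows that the near graph on each species differs in $o_P(N)$ edges from the graph in (F5).

The largest component therefore has $(q^2+o_P(1))N$ points, and $\ell(\hat z)\to(1-q^2)/2$.

For the lower bound, fix $K$. Condition on $X$ and on the labels of all components with more than $K$ points. By (P2), the remaining components have independent uniform labels, conditioned on the number of their points that receive label 1.

By (F5), this number differs by $o(n)$ from half their total size, and at least $cn$ of the components are singletons. The conditioning event therefore has probability $e^{-o(n)}$. Indeed, the non-singletons are balanced to within $O(\sqrt n)$ with constant probability, and the singletons can then supply the exact remainder.

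Under independent labels, Hoeffding's inequality shows that any fixed labelling disagrees on half of these points, up to $\delta n$, except with probability $2e^{-2\delta^2n/K}$. This bound survives the conditioning and applies to both permutations. Letting $\delta\to0$ and $K\to\infty$ completes the proof. ∎

### E.5 Balanced species: exact recovery

*Proof of Theorem 4.4(3) for $t\le L^3$.* If $\alpha/L\to\infty$, (E.3) and log-concavity give $\max_iy_i\le1$ whp. Then (E.4) and Lemma C.3 show that both species are connected.

Now let $\lambda<\infty$, so that $2^{-\alpha}=n^{-\lambda/2+o(1)}$. By (E.3),
$$
f_a(y)=\exp\big(-\alpha(y+e^{-y}-1)+o(L)\big)
$$
for bounded $y$, and whp all $|y_i|$ are bounded by a constant. In particular, all the terms $\psi(r_i+r_j)$ are of order $L/N$.

Suppose that $\lambda>2$. By Lemma C.3, it suffices to exclude nonempty sets $J\subset B_a$ with $|J|\le\delta N$ and no edge to $B_a\setminus J$. By (C.6) and (E.4), the probability for a given $J$ is at most $\prod_{i\in J}\rho_i$, where
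$$
\rho_i=\exp(-\alpha e^{-y_i}+C\delta L).
$$
Since $\min_y(y+2e^{-y}-1)=\log2$, Markov's inequality gives $\sum_i\rho_i\le n^{1-\lambda/2+O(\delta)}$ whp. For small $\delta$, the union bound over $J$ is at most $\exp(\sum_i\rho_i)-1\to0$.

Suppose that $\lambda<2$. Whp we can choose a set $J$ of
$$
\big\lceil N\exp\big(-\alpha(\log2-\tfrac12)-\delta L\big)\big\rceil
$$
vertices with $y_i\ge\log2$. Given the vectors $g_j$ for $j\notin J$, each vertex of $J$ independently has no $\Gamma^+$-neighbour outside $J$ with probability at least $e^{-\alpha/2-o(L)}$. So whp at least $n^{1-\lambda/2-2\delta}$ of them have none.

Given also $g_i$, such a vertex $i$ has a neighbour inside $J$ with probability $O(|J|L/N)=o(1)$. The number of isolated points of each species therefore tends to infinity, and (E.1) rules out exact recovery. ∎

### E.6 Balanced species: strong repulsion

It remains to show that $\hat z$ is exact when $n_1=n_2$ and $t>L^3$. Together with the preceding sections, and passing to subsequences, this completes Theorem 4.4. It suffices that one species is connected.

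If neither species is a clique, (C.2) gives $\sigma^2p\ge u/2-C\kappa\sqrt p$ for both, with $\sigma$ as in Lemma C.1. It also gives $r_i\ge-C\kappa$ for all $i$.

The $\chi_p^2$ density has logarithmic derivative $-\frac12(1-(p-2)/x)$ at $x$. Hence, under $\gamma$,
$$
\text{the density of }r(x)\text{ has logarithmic derivative at most }-ct\kappa\text{ on }[-L,\infty). \tag{E.6}
$$
By (C.3), $\gamma(G_Y)\ge\frac12\gamma(r\ge C\kappa)$. With (E.6), this gives $r_i\le C\kappa+1$ for all $i$ whp. Then (C.1) gives $|m|^2=O(\kappa\sqrt p)$ and shows that both species are regular. So (C.5) applies, and the near graph on each species contains $\Gamma^-$.

Define $s_a$ by $W_a(s_a)=L^2$. Then $|s_a|\le C\kappa$, and (A.1) gives $W_a\le CL^2$ on $[s_a-1/\kappa,s_a]$. Let $Y$ be the set of points of species $a$. By (C.5) and (E.6),
$$
\nu_Y(r>s_a)\le e^{CL^2}\frac{\gamma(r>s_a)}{\gamma(s_a-1/\kappa\le r\le s_a)}\le e^{CL^2-ct}\le n^{-10}.
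$$
Thus whp all radii of species $a'$ are at most $s_a$, for both values of $a$.

Choose $a$ with $s_{a'}\le s_a$. Then
$$
W_a\Big(\max_{i\in B_a}r_i\Big)\ge W_a(s_{a'})\ge L^2 .
$$
For each species, Lemma C.3 shows that whp this inequality implies connectivity. So one species is connected whp. ∎

### E.7 Linear rules

*Proof of Theorem 4.6.* For $t<-5$, the model is within $o(1)$ of $\gamma^{\otimes n}$ by Section E.1, and the last paragraph of this proof applies directly. So let $t\ge-5$. We show that whp, for both species and each fixed $x\in\mathbb R$,
$$
\sup_{|v|=1}\big|\nu_Y(\langle\cdot,v\rangle\le x)-\Phi(x)\big|\to0. \tag{E.7}
$$

Let $e_j$ be the directions of the points of $Y$, which form species $a'$. Fix $0<\delta<\min\{\beta/2,c_0/5\}$. For a unit vector $v$, put $J=\{j:|\langle v,e_j\rangle|>n^{-\delta}\}$. By regularity, with suitable signs,
$$
|J|^2n^{-2\delta}\le\Big|\sum_{j\in J}\pm e_j\Big|^2\le|J|+|J|^2\Lambda/\sqrt p .
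$$
Hence $|J|\le2n^{2\delta}$.

With $\nu_Y$-probability $1-o(1)$, the radial coordinate $s$ satisfies $|s-\bar r_a|\le\sqrt\kappa$ and $W_{a'}(s)\le\Lambda$. For such $s$, Lemma D.2(2) gives $\psi(s+r_j)\le n^{-\beta+o(1)}$ for all $j\in B_{a'}$. So $W_J(s)=o(1)$.

Drop the constraints indexed by $J$, add the constraint $\langle\cdot,v\rangle\le x$, and apply Lemma A.1. The fraction of the sphere that lies in both $G_Y$ and the halfspace is at most $(\Phi(x)+o(1))e^{-W_{a'}(s)}$. Dividing by (C.5) bounds the conditional probability of the halfspace by $\Phi(x)+o(1)$. The same argument for the complementary halfspace proves (E.7). By monotonicity, (E.7) is uniform in $x$.

By (P1) and the Vapnik–Chervonenkis inequality, the empirical measure of species $a$ is within $O_P(\sqrt{p/n_a})$ of its conditional law, uniformly over halfspaces. Every halfspace therefore contains the same fraction of the two species, up to a uniform $o_P(1)$. The two within-species error rates of any linear rule sum to $1-o_P(1)$, which proves the theorem. ∎
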